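\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{cite}

\begin{document}

\title{Information Entropy Dynamics and\\ Recovery of the Initial Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a probability density function (pdf) that evolves by the speed-gradient law of entropy maximization can be recovered from the record of one macroscopic quantity. Initial pdfs are assumed to be bounded and bounded away from zero on a carrier of finite measure. Under mass conservation alone, the entropy on an arbitrarily short time interval determines the initial pdf up to rearrangement. For fixed bounds on the pdf, an error $\varepsilon$ in the record gives an $L^1$ error $O(1/\log(1/\varepsilon))$, and this order is optimal on carriers without atoms. Uniqueness extends to the Tsallis and R\'enyi dynamics of every order $q>0$ outside a countable subset of $[2,3)$, and it fails for $q=2$. Under mass and energy conservation, with bounded energy density, the record of the instantaneous temperature determines every initial pdf that is a function of the energy, provided that the limit temperature is finite. This proviso cannot be dropped.
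\end{abstract}

\section{Introduction}

Growth of entropy is commonly read as loss of information about the initial state. The maximum entropy principle (MaxEnt) \cite{Jaynes} describes the end of this process, when only the conserved quantities are remembered. The maximum entropy production principle \cite{MS} concerns the way there. Fradkov and Shalymov \cite{FS}, extending the discrete model of \cite{F08}, derived from the speed-gradient (SG) principle an explicit law for this transient:
\begin{equation}\label{law}
\dot p=-\Gamma(I-\Psi)\log p .
\end{equation}
Here $\Gamma>0$, and $\Psi$ is the orthogonal projection onto the span of the conserved quantities. Tsallis and R\'enyi versions followed in \cite{FS15,SF16}.

These papers start from a pdf and predict its entropy. We reverse the question: \emph{how much of the pdf can be read from the way its entropy grows?} In the language of control theory, this is the observability problem for (\ref{law}) with the goal functional as the only output.

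With the mass constraint alone, (\ref{law}) belongs to the class of nonlocal equations $\dot p=-f(p)+\int f(p)$. Their well-posedness and long-time behavior are studied in \cite{BS,HMNW,PP}. We know of no work on the inverse problem for this class or for the SG dynamics.

The nearest observability results need other data. In finite dimension a generic scalar output determines the state \cite{Ae}, but our state is a function and our output is prescribed. A distribution of initial states is recovered in \cite{ZWEA} from the whole distribution of outputs of a linear system, and in \cite{Chen} from an averaged output with the help of a control input. Gradient diffusions are identified in \cite{Guan} from their full time marginals. In our problem one number is recorded at each time, there is no input, and the values of the pdf interact through an unknown mean field.

The main result of this paper is that, under the mass constraint, the entropy record determines a pdf with bounded logarithm up to rearrangement (Theorem 1). Rearrangements do not change the record, so no more can be expected. The effect is nonlinear: in the quadratic approximation of the entropy, the record gives only the distance to equilibrium. We extend the result to most Tsallis and R\'enyi orders (Theorem 2) and find the exact order of stability in the Shannon case (Theorem 3). Under the energy constraint we use the Lagrange multiplier of the energy as the output. It plays the role of a non-equilibrium inverse temperature, as in steepest-entropy-ascent models \cite{BRS}. We show that it determines pdfs that depend only on the energy, unless the limit temperature is infinite (Theorems 4 and 5).

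Several tools are borrowed. The expansion in powers of $e^{-t}$ is Poincar\'e's linearization; see \cite{FoS} for its use in infinite dimension. The contour estimate in the Appendix follows the idea of singularity analysis \cite{FO}. Passing from moments to the Wasserstein distance by polynomial approximation, and obtaining lower bounds by moment matching, are standard in statistics \cite{KV,WY}.

Section II fixes the equations. Section III describes the approach to the MaxEnt state. Section IV treats recovery, first with one constraint and then with two. One coefficient estimate is proved in the Appendix.

\section{Speed-Gradient Dynamics}

Let $(\Omega,dr)$ be a finite measure space, for example a compact carrier with Lebesgue measure or a finite set. After rescaling $p$, $dr$ and $t$ we may assume $\mathrm{mes}(\Omega)=1$ and $\Gamma=1$. Integrals with no indicated measure are over $\Omega$. We write $\|\cdot\|_j$ for the $L^j$ norm, $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $Q=I-\Psi$. The symbol $[\eta^k]$ extracts a Taylor coefficient.

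A pdf is \emph{admissible} if $\log p\in L^\infty$. For $K>1$, let $\mathcal P_K$ be the set of pdfs with $1/K\le p\le K$. The nonincreasing rearrangement of $p$ on $(0,1)$ is denoted by $p^\downarrow$. Objects that belong to a second solution carry a tilde.

\emph{Mass constraint.} Here $\Psi g=\int g$. For an order $q>0$ put
\[
f(x)=\frac{x^{q-1}-1}{q-1}\quad(f=\log\ \text{for }q=1),\qquad F(x)=\int_1^x f(y)\,dy .
\]
Then $f(1)=0$, $f'(1)=1$ and $f'>0$. The Shannon entropy is $S=-\int p\log p=-\int F(p)$ with $q=1$. The Tsallis entropy is $S_q=(1-\int p^q)/(q-1)=-q\int F(p)$. The SG principle moves $p$ along the projected $L^2$ gradient of the entropy. Up to a constant factor in time, this gives
\begin{equation}\label{mass}
\dot p=-Qf(p)=-f(p)+\lambda,\qquad \lambda=\int f(p).
\end{equation}
For the R\'enyi entropy $(1-q)^{-1}\log\int p^q$, the right side of (\ref{mass}) is divided by $\int p^q$.

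\emph{Mass and energy constraints.} Let the energy density $h\in L^\infty$ be nonconstant. By an affine change we assume $\int h=0$ and $\int h^2=1$. Then $\Psi g=\int g+h\int hg$, the energy $E=\int hp$ is conserved, and (\ref{law}) reads
\begin{equation}\label{energy}
\dot p=-\log p+\int\log p-\beta(t)h,\qquad \beta(t)=-\int h\log p .
\end{equation}
We call $\beta(t)$ the inverse temperature.

All these vector fields are holomorphic near each admissible pdf in the complex space $L^\infty$. By Picard iteration in complex time, local solutions exist, are unique, and are real analytic in $t$. Hence two entropy records, or two temperature records, that agree on an interval agree as long as both solutions exist. Time intervals always lie in $[0,\infty)$ and have positive length.

\section{Approach to the Maximum Entropy State}

Under the mass constraint the MaxEnt pdf is $1$. The first two lemmas show that a solution is encoded by the leading term of its decay.

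\textbf{Lemma 1}
\emph{A solution of (\ref{mass}) with $p_0\in\mathcal P_K$ stays in $\mathcal P_K$ for all $t\ge0$. The limit
\[
z=\lim_{t\to\infty}e^t(1-p(t))
\]
exists in $L^\infty$, has zero mean, and is a nonincreasing function of $p_0$. There is $C=C(K,q)$ such that any two such solutions satisfy
\begin{equation}\label{bilip}
C^{-1}\|p_0-\tilde p_0\|_j\le\|z-\tilde z\|_j\le C\|p_0-\tilde p_0\|_j,\qquad j=1,\infty .
\end{equation}}

\textbf{Proof}

Since $f$ is increasing, the range $[1/K,K]$ is invariant \cite[Lemma 2]{PP}, so the solution is global. We have $p(t)=\phi_t(p_0)$, where $\phi_t$ is the increasing flow map of the scalar equation $\dot x=-f(x)+\lambda(t)$. This map contracts $[1/K,K]$ by the factor $e^{-ct}$, where $c$ is the minimum of $f'$ on that interval. As $\int p=1$, it follows that $\|p(t)-1\|_\infty\le Ke^{-ct}$.

Consequently $f(p)-f(\tilde p)=(1+b)(p-\tilde p)$ with $\|b(t)\|_\infty\le Ce^{-ct}$. The function $y=e^t(p-\tilde p)$ has zero mean and solves $\dot y=-Q(by)$. The norm of $Q$ in $L^1$ and in $L^\infty$ is at most $2$. By Gronwall's inequality in both time directions, $y(t)$ has a limit whose norm is comparable to that of $y(0)$. The choice $\tilde p=1$ gives the existence of $z$. $\Box$

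We call $z$ the \emph{label} of the solution. Let $\nu$ be its distribution and let $m_k=\int z^k$. The function $\phi_t(p_0^\downarrow)$ solves (\ref{mass}) on $(0,1)$, has the same entropy and the same $\nu$, and has a nondecreasing label. The $L^1$ distance between two nondecreasing functions on $(0,1)$ is the Wasserstein distance between their distributions. Thus (\ref{bilip}) gives
\begin{equation}\label{wass}
C^{-1}\|p_0^\downarrow-\tilde p_0^\downarrow\|_1\le
\mathcal W(\nu,\tilde\nu):=\sup_{\mathrm{Lip}\,\varphi\le1}\int\varphi\,d(\tilde\nu-\nu)
\le C\|p_0^\downarrow-\tilde p_0^\downarrow\|_1 .
\end{equation}

\textbf{Lemma 2}
\emph{There is $\kappa=\kappa(q)\in(0,1/4]$ with the following property. Let $z\in L^\infty$ be real with zero mean, and define $u(\zeta)=\sum_{n\ge1}u_n\zeta^n$ by
\begin{equation}\label{rec}
u_1=-z,\qquad (n-1)u_n=Q\,[\zeta^n]\bigl(f(1+u)-u\bigr),\quad n\ge2 .
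\end{equation}
If $\rho\|z\|_\infty\le\kappa$, then $\sum\|u_n\|_\infty\rho^n\le2\rho\|z\|_\infty$. For $e^{-t}<\rho$, the function $1+u(e^{-t})$ is the only admissible solution of (\ref{mass}) with label $z$.}

\textbf{Proof}

Consider the Banach algebra of series with the norm $\sum\|u_n\|_\infty\rho^n$. On series that vanish to second order, $(\zeta\partial_\zeta-1)^{-1}$ has norm at most $1$. Since $f(1+u)-u=O(u^2)$, the map
\[
u\mapsto-z\zeta+(\zeta\partial_\zeta-1)^{-1}Q\bigl(f(1+u)-u\bigr)
\]
is a contraction of the ball of radius $2\rho\|z\|_\infty$ when $\kappa$ is small. Its fixed point satisfies (\ref{rec}), has zero mean, and solves $\zeta u'=Qf(1+u)$. This is (\ref{mass}) for $\zeta=e^{-t}$. Uniqueness follows from (\ref{bilip}) after a shift of time. $\Box$

With the energy constraint, the MaxEnt pdf is the Gibbs pdf $p^*=e^{-\beta^*h}/\int e^{-\beta^*h}$ of energy $E$. Its energy is a strictly decreasing function of $\beta^*\in\mathbb R$ with range $(\mathrm{ess\,inf}\,h,\mathrm{ess\,sup}\,h)$. So $\beta^*$ exists for every admissible $p_0$, and $\beta^*=0$ exactly when $E=0$. Convergence to $p^*$ is the subject of \cite{FS}. We need it in the following quantitative form.

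\textbf{Lemma 3}
\emph{A solution of (\ref{energy}) with admissible $p_0$ exists for all $t\ge0$ and satisfies $\sup_t\|\log p(t)\|_\infty<\infty$. There are $C,\gamma>0$ such that $\|p(t)-p^*\|_\infty\le Ce^{-\gamma t}$.}

\textbf{Proof}

On the interval of existence,
\begin{equation}\label{diss}
\frac12\frac d{dt}\|\dot p\|_2^2=-\int\frac{\dot p^2}{p}\le0,\qquad
\frac12\frac d{dt}\|p-p^*\|_2^2=-\int(p-p^*)\log\frac p{p^*}\le0 .
\end{equation}
So $p$ and $\dot p$ are bounded in $L^2$. Put $g=\Psi\log p=\log p+\dot p$ and $y=\frac12(\mathrm{ess\,inf}\,p_0)\,\mathrm{sign}\,g$. Since $F$ is convex and nonnegative,
\[
\int(p_0+y-p)\log p\le\int F(p_0+y)\le C .
\]
The conservation laws give $\int g(p_0-p)=0$. Hence $\int gy\le C+\int\dot p\,(p_0+y-p)\le C'$. Thus $g$ is bounded in $L^1$, and also in $L^\infty$, because it lies in a fixed two-dimensional space. The pointwise equation $\dot p=g-\log p$ now gives $|\log p|\le L$ with $L$ independent of $t$. So the solution is global.

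By (\ref{diss}), $\|p-p^*\|_2\le Ce^{-ct}$ with $c=e^{-L}$. The difference $v=p-p^*$ satisfies $\dot v=-bv+\Psi\log(p/p^*)$ with $b(t,r)\ge c$. The last term is $O(e^{-ct})$ in $L^\infty$. Therefore $\|v\|_\infty\le C(1+t)e^{-ct}$. $\Box$

\section{Recovery of the Density from a Macroscopic Record}

\subsection{System with the mass constraint}

\subsubsection{Uniqueness}

Let $X(\eta)=1-\eta+\cdots$ be the power series that solves the uncoupled equation $\eta X'=f(X)$. Put
\begin{equation}\label{B}
B_n=[\eta^n]\,f(X(\eta))^2,\qquad n\ge2 .
\end{equation}
These numbers measure how strongly each moment of the label enters the entropy.

\textbf{Theorem 1}
\emph{Let $p,\tilde p$ solve (\ref{mass}) with $q=1$ and admissible initial pdfs. Then $S(p(t))=S(\tilde p(t))$ on some time interval if and only if $p_0^\downarrow=\tilde p_0^\downarrow$.}

\textbf{Proof}

The ``if'' part was noted after Lemma 1. For the converse we keep $q$ arbitrary until the last step.

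Give $z$ the weight $1$ and $m_k$ the weight $k$. Integration over $\Omega$ replaces $z^k$ by $m_k$, and $m_1=0$. By induction in (\ref{rec}), $u_n$ is a universal polynomial of weight $n$ in $z,m_2,\dots,m_n$. Subtracting a mean does not change the coefficient of $z^n$. So these coefficients obey (\ref{rec}) with $Q$ deleted, and they equal $[\eta^n]X$.

Since $F(1)=F'(1)=0$, the coefficient $[\zeta^n]F(1+u)$ involves only $u_1,\dots,u_{n-1}$, and so does not contain $m_n$. Its term in $z^n$ has the coefficient $[\eta^n]F(X)$. This equals $B_n/n$, because $\eta\frac d{d\eta}F(X)=f(X)^2$. Hence for large $t$
\begin{equation}\label{tri}
\int F(p(t))=\sum_{n\ge2}\Bigl(\frac{B_n}{n}m_n+P_n(m_2,\dots,m_{n-1})\Bigr)e^{-nt},
\end{equation}
where the $P_n$ are universal polynomials.

If two records agree on an interval, then the two series (\ref{tri}) agree. Suppose that all $B_n$ are nonzero. Then $m_n=\tilde m_n$ for all $n$, by induction. The labels are bounded, so $\nu=\tilde\nu$, and (\ref{wass}) gives $p_0^\downarrow=\tilde p_0^\downarrow$.

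Now let $q=1$. The series $W_0=-\log X=\sum_{k\ge1}w_k\eta^k$ solves $\eta W_0'=W_0e^{W_0}$. Thus
\[
w_1=1,\qquad (k-1)w_k=[\eta^k]\Bigl(W_0^2+\frac{W_0^3}{2!}+\frac{W_0^4}{3!}+\cdots\Bigr).
\]
Induction gives $w_k\ge1$ for all $k$. Therefore $B_n=\sum_{k=1}^{n-1}w_kw_{n-k}\ge1$. $\Box$

For example, the first three moments are read from
\[
-S(p(t))=\tfrac12m_2e^{-2t}+\tfrac23m_3e^{-3t}+\bigl(\tfrac78m_4-\tfrac58m_2^2\bigr)e^{-4t}+\cdots .
\]

\subsubsection{Tsallis and R\'enyi entropies}

Let $\mathcal E$ be the set of orders $q>0$ for which some $B_n$ vanishes.

\textbf{Theorem 2}
\emph{The set $\mathcal E$ consists of algebraic numbers and lies in $[2,3)$. For $q\notin\mathcal E$, $q\ne1$, Theorem 1 holds for the Tsallis and for the R\'enyi entropy of order $q$, each observed along its own SG dynamics. For $q=2$ both records depend only on $\|p_0-1\|_2$.}

\textbf{Proof}

For $q\notin\mathcal E$ the Tsallis case is contained in the proof of Theorem 1. A R\'enyi trajectory solves (\ref{mass}) in the time $\tau$ defined by $d\tau/dt=1/\int p^q$, $\tau(0)=0$. Two equal R\'enyi records give the same function $\int p^q$ for all $t\ge0$. So they give the same change of time and the same Tsallis record.

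To locate $\mathcal E$, let $q\ne1$, $\sigma=(q-2)/(q-1)$ and $v=(q-1)f(X)$. Then
\begin{equation}\label{v}
\eta v'=v(1+v)^\sigma .
\end{equation}
Multiplying $\eta$ by a nonzero constant does not affect which coefficients of $v^2$ vanish. So we may normalize $v=\eta+\cdots$.

If $1<q<2$, then $\sigma<0$. The series $y(\eta)=-v(-\eta)$ solves $\eta y'=y(1-y)^\sigma$. All coefficients of $(1-y)^\sigma$ are positive, so $[\eta^k]y>0$ for all $k\ge1$.

If $q<1$ or $q\ge3$, then $\sigma\ge1/2$. The series $y=\log(1+v)$ solves
\[
\eta y'=e^{\sigma y}-e^{(\sigma-1)y}=y+\sum_{k\ge2}\frac{\sigma^k-(\sigma-1)^k}{k!}\,y^k .
\]
Since $\sigma\ge|\sigma-1|$, the coefficients of $y$ are nonnegative. Hence $[\eta^k]v\ge1/k!$ for all $k\ge1$. In both cases no $B_n$ vanishes.

By (\ref{v}), each $[\eta^n]v^2$ is a polynomial in $\sigma$ with rational coefficients. We have just seen that it is not identically zero. So its roots, and the corresponding orders $q$, are algebraic.

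For $q=2$, equation (\ref{mass}) is $\dot p=1-p$, and $S_2=-e^{-2t}\|p_0-1\|_2^2$. This also fixes the R\'enyi change of time. $\Box$

\subsubsection{Stability of recovery}

We return to $q=1$ and allow errors in the record. Solving (\ref{tri}) term by term lets the errors accumulate from one moment to the next, so we estimate all moments at once. Fix $K$. Constants, discs and $O(\cdot)$ bounds are called \emph{uniform} if they serve for all $p_0\in\mathcal P_K$.

By Lemmas 1 and 2, the labels lie in a uniform interval $[-M,M]$. Moreover, $\lambda$ is a holomorphic function of $\zeta=e^{-t}$ in a uniform disc, and $\lambda=O(\zeta^2)$. For almost every $r$, the function $w=-\log p$ solves
\begin{equation}\label{w}
\zeta w'=e^w(w+\lambda(\zeta)),\qquad w=z(r)\zeta+O(\zeta^2).
\end{equation}
Define a series $W(\zeta,\eta)=\eta+(\text{terms of degree}\ge2)$ by
\begin{equation}\label{W}
(\zeta\partial_\zeta+\eta\partial_\eta)W=e^W(W+\lambda(\zeta)).
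\end{equation}
It is the fixed point of $W\mapsto\eta+(\zeta\partial_\zeta+\eta\partial_\eta-1)^{-1}(e^W(W+\lambda)-W)$. As in Lemma 2, this map is a contraction on the ball of radius $2\rho$ in the norm $\sum|W_{ij}|\rho^{i+j}$, for a uniform small $\rho$. So $W$ is uniformly bounded in a uniform bidisc. Also $W(0,\eta)=W_0(\eta)$.

Problem (\ref{w}) has only one power series solution, so $w=W(\zeta,z(r)\zeta)$. Put $U=W+\lambda$. Then $\dot p=U(\zeta,z(r)\zeta)$. Mass conservation and the entropy production $\Pi=\dot S=\int\dot p^2$ take the form
\begin{equation}\label{two}
\int U(\zeta,z\zeta)\,d\nu(z)=0,\qquad \int U(\zeta,z\zeta)^2\,d\nu(z)=\Pi(\zeta).
\end{equation}
The next lemma is proved in the Appendix. It is essential that $C$ does not depend on $k$.

\textbf{Lemma 4}
\emph{In a uniform disc there is a holomorphic function $\psi$ with $\psi(0)=1$ and $|\psi-1|\le1/2$ such that, with a uniform constant $C$,
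\[
\bigl|[\eta^k]\,U(\zeta,\eta)^j\bigr|\le CB_k|\psi(\zeta)|^k,\qquad j=1,2,\quad k\ge2 .
\]}

\textbf{Theorem 3}
\emph{Let $q=1$, $K>1$, and let $J$ be a compact time interval. There are $C,c>0$, depending only on $K$ and $J$, such that the following holds for $0<\varepsilon\le1/2$.}

\emph{(a) If two solutions of (\ref{mass}) with $p_0,\tilde p_0\in\mathcal P_K$ satisfy $|S(p(t))-S(\tilde p(t))|\le\varepsilon$ on $J$, then
\[
\|p_0^\downarrow-\tilde p_0^\downarrow\|_1\le\frac{C}{\log(1/\varepsilon)} .
\]}

\emph{(b) If $\Omega$ has no atoms, there are $p_0,\tilde p_0\in\mathcal P_K$ with $|S(p(t))-S(\tilde p(t))|\le\varepsilon$ for all $t\ge0$ and
\[
\|p_0^\downarrow-\tilde p_0^\downarrow\|_1\ge\frac{c}{\log(1/\varepsilon)} .
\]}

\textbf{Proof}

\emph{Step 1: from $J$ to a disc around $\zeta=0$.}
As a function of $\zeta$, the entropy extends holomorphically, with a uniform bound, to a uniform connected neighborhood of $[0,1]$. Near $0$ this follows from Lemma 2. Near the other points it follows from Picard iteration in complex time, because $p(t)\in\mathcal P_K$.

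By the two-constants theorem \cite{Ran}, a holomorphic function that is bounded by $1$ in a domain and by $\varepsilon$ on a segment in it is bounded by $\varepsilon^\theta$ on a given compact subset. Here $\theta>0$ depends only on the three sets. Apply this to $\tilde S-S$, and use Cauchy's estimate for $\Pi=-\zeta\,dS/d\zeta$. In a uniform disc around $0$ we obtain
\begin{equation}\label{small}
|\tilde\Pi-\Pi|\le C\varepsilon^\theta .
\end{equation}

\emph{Step 2: the effect of changing $\nu$.}
Let $\psi$ be the function of Lemma 4 for the first solution. Then $s=\zeta\psi(\zeta)$ is a holomorphic coordinate in a uniform disc. For $g=\sum g_ns^n$ put $\|g\|=\sum|g_n|\rho^n$, where the uniform small radius $\rho$ will be fixed in Step 3. This norm is submultiplicative. If $g$ is uniformly bounded in a uniform disc, then $\|g\|\le C$ and $\|g-g(0)\|\le C\rho$. Until $\rho$ is fixed, no constant depends on it.

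Put $\mu_k=\tilde m_k-m_k$, so that $\mu_0=\mu_1=0$, and let
\[
\Delta=\sum_{k\ge2}B_k|\mu_k|\rho^k .
\]
The sum is finite for small $\rho$, since $B_k$ and $\mu_k$ grow at most exponentially. For $j=1,2$,
\[
Y_j:=\int U(\zeta,z\zeta)^j\,d(\tilde\nu-\nu)(z)=\sum_{k\ge2}\mu_kB_ks^kG_{jk},\qquad
G_{jk}=\frac{[\eta^k]U^j}{B_k\psi^k}.
\]
By Lemma 4 the functions $G_{jk}$ are bounded uniformly in $k$. By (\ref{B}), $G_{2k}(0)=1$. Hence
\begin{equation}\label{Y}
\|Y_1\|\le C\Delta,\qquad \|Y_2\|\ge(1-C\rho)\Delta .
\end{equation}

\emph{Step 3: the effect of changing $\lambda$.}
Fix $z\in[-M,M]$ and evaluate $W,\tilde W,U,\tilde U$ at $(\zeta,z\zeta)$. Put $\ell=\tilde\lambda-\lambda$ and $y=e^{-\tilde W}-e^{-W}$. Both vanish to second order at $0$. By (\ref{w}) and the definition of $U$,
\[
-\zeta\frac{dy}{d\zeta}=\tilde U-U=-(1+O(s))\,y+\ell .
\]
Let $D=s\,d/ds$. Then $\zeta\,d/d\zeta=(1+O(s))D$, and therefore
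\[
(D-1)y=-\ell+O(s)\,y+O(s)\,\ell .
\]
Since $\|y\|\le\|(D-1)y\|$, this gives $\|y\|\le2\|\ell\|$ for small $\rho$. The operator $T=D(D-1)^{-1}$ multiplies $s^n$, $n\ge2$, by $n/(n-1)\in[1,2]$. Applying it to the last equation, we get
\begin{equation}\label{T}
\|\tilde U-U-T\ell\|\le C\rho\|\ell\|
\end{equation}
uniformly in $z$. Now subtract the identities (\ref{two}) for the two solutions:
\[
\int(\tilde U-U)\,d\tilde\nu=-Y_1,\qquad
\tilde\Pi-\Pi=Y_2+\int(\tilde U-U)(\tilde U+U)\,d\tilde\nu .
\]
The function $T\ell$ does not depend on $z$, and $\|T\ell\|\ge\|\ell\|$. So the first identity and (\ref{T}) give $(1-C\rho)\|\ell\|\le\|Y_1\|$. For small $\rho$ it follows that $\|\tilde U-U\|\le3\|\ell\|\le C\Delta$. Also $\|\tilde U+U\|\le C\rho$, because this function vanishes at $0$. The second identity and (\ref{Y}) now yield
\[
\|\tilde\Pi-\Pi\|\ge(1-C\rho)\Delta .
\]
Fix $\rho$ so small that $C\rho\le1/2$ and the disc $|s|\le2\rho$ lies in the disc of (\ref{small}). Then $\Delta\le C\varepsilon^\theta$. As $B_k\ge1$,
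\begin{equation}\label{mom}
|\mu_k|\le C^k\varepsilon^\theta\qquad\text{for all }k .
\end{equation}

\emph{Step 4: from moments to pdfs.}
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. By Jackson's theorem \cite{DL}, some polynomial of degree at most $n$ is within $C/n$ of $\varphi$ on $[-M,M]$. This polynomial is uniformly bounded there. Expanding it in Chebyshev polynomials shows that its monomial coefficients are at most $C^n$. By (\ref{mom}),
\[
\mathcal W(\nu,\tilde\nu)\le C/n+C^n\varepsilon^\theta .
\]
Take $n=\lceil c_0\log(1/\varepsilon)\rceil$ with $c_0$ small. Together with (\ref{wass}) this proves (a).

\emph{Step 5: proof of (b).}
Choose $b>0$ with $2b\le\min(\kappa,1-1/K)$. Let $\nu$ be the uniform distribution on $[-b,b]$, and let $\tilde\nu$ be its Gauss quadrature with $n$ nodes. This is a probability measure on $[-b,b]$ with the same moments up to order $2n-1$. Since $\Omega$ has no atoms, there are functions $z,\tilde z$ on $\Omega$ with these distributions.

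Lemma 2 with $\rho=2$ gives solutions on $t\ge0$ with these labels. Their entropies are holomorphic and uniformly bounded in $|\zeta|<2$. Lemma 2 with $\rho=1$ shows that $p_0,\tilde p_0\in\mathcal P_K$. By (\ref{tri}), the difference of the entropies has a zero of order at least $2n$ at $\zeta=0$. By the Schwarz lemma it is at most $C4^{-n}$ for $|\zeta|\le1$.

On the other hand, let $\varphi$ be the distance to the set of nodes. Then $\mathcal W(\nu,\tilde\nu)\ge\int\varphi\,d\nu\ge b/(2n)$. Take the least $n\ge1$ with $C4^{-n}\le\varepsilon$ and use (\ref{wass}). $\Box$

\subsection{Total energy constraint}

We now observe $\beta(t)$ in (\ref{energy}). Rearranging a pdf inside the level sets of $h$ does not change this output. We consider pdfs that are measurable functions of $h$. This is no restriction when $h$ is one-to-one, for instance for finitely many states with distinct energies or for a strictly monotone $h$ on an interval. The distribution of $h$ may be discrete, continuous or mixed.

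\subsubsection{Finite temperature}

Let $E\ne0$, that is, $\beta^*\ne0$. Put $a=1/p^*$, and let $a_-,a_+$ be its essential infimum and supremum. Let $H$ be the space of square integrable functions of $h$ that are orthogonal to $1$ and $h$. The linearization of (\ref{energy}) at $p^*$ is $\dot v=-Av$, where $Av=Q(av)$. The operator $A$ is self-adjoint on $H$, with spectrum in $[a_-,a_+]$. The linearized output is $-\langle ah,v\rangle$.

\textbf{Lemma 5}
\emph{If $v\in H$ and $\langle ah,A^kv\rangle=0$ for all $k\ge0$, then $v=0$.}

\textbf{Proof}

Such vectors form a closed subspace $N$. It is invariant under $A$, and hence under the spectral projections of $A$. For $v\in N$ we have $\int hav=0$, so $Av=av-\int av$.

For $x\in[a_-,a_+]$ put
\[
\varphi_x=\frac{\log a-\log x}{a-x},
\]
with the value $1/x$ where $a=x$. Then $1/a_+\le\varphi_x\le1/a_-$. Since $p^*$ is a Gibbs pdf, $\log a-\log x$ is a linear combination of $1$ and $h$, and so it is orthogonal to $v$. Therefore $\langle\varphi_x,(A-x)v\rangle=-\int av\int\varphi_x$, and
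\begin{equation}\label{mean}
\Bigl|\int av\Bigr|\le\frac{a_+}{a_-}\|(A-x)v\|_2,\qquad v\in N .
\end{equation}
Split $[a_-,a_+]$ into $n$ disjoint intervals of equal length. Let $v=\sum v_j$ be the corresponding orthogonal spectral decomposition. Apply (\ref{mean}) to each $v_j\in N$, with $x$ in its interval. This gives
\[
\Bigl|\int av\Bigr|\le\frac Cn\sum_j\|v_j\|_2\le\frac{C}{\sqrt n}\|v\|_2 .
\]
Letting $n\to\infty$, we find $\int av=0$. So $A$ acts on $N$ as multiplication by $a$, and $\int a^kv=0$ for all $k\ge0$. Since $\beta^*\ne0$, every function of $h$ is a function of the bounded variable $a$. Polynomials in $a$ are dense among the square integrable ones, so $v=0$. $\Box$

In infinite dimension, observability of the linearization need not pass to the nonlinear system, even locally. Here it passes globally, because the nonlinear terms decay faster than the difference of two solutions.

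\textbf{Theorem 4}
\emph{Let $p,\tilde p$ solve (\ref{energy}) with admissible initial pdfs that are functions of $h$, and let $\int hp_0\ne0$. If $\beta(t)=\tilde\beta(t)$ on some time interval, then $p_0=\tilde p_0$.}

\textbf{Proof}

By analyticity, $\beta=\tilde\beta$ for all $t\ge0$. By Lemma 3, $\beta(t)\to\beta^*$. So the two solutions have the same limit $p^*$ and the same energy. Both remain functions of $h$, since (\ref{energy}) can be solved within that closed subspace of $L^\infty$. Thus $y=p-\tilde p$ takes values in $H$.

By Lemma 3, $\log p-\log\tilde p=(a+b)y$ with $\|b(t)\|_\infty\le Ce^{-\gamma t}$. Subtracting the equations and the outputs, we get
\begin{equation}\label{lin}
\dot y=-Ay+g,\qquad \|g(t)\|_2+|\langle ah,y(t)\rangle|\le Ce^{-\gamma t}\|y(t)\|_2 .
\end{equation}

Suppose that $\|y(t)\|_2=O(e^{-\alpha t})$, which is true for $\alpha=0$. We claim that the same holds with $\alpha'=\alpha+\gamma/2$. Let $\mathsf P(\cdot)$ be the spectral measure of $A$, and let $P=\mathsf P((-\infty,\alpha'))$. Since $g=O(e^{-(\alpha+\gamma)t})$, Duhamel's formula gives $(I-P)y=O(e^{-\alpha't})$. The integral in
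\[
v=Py(0)+\int_0^\infty e^{\tau A}Pg(\tau)\,d\tau
\]
converges, and $Py(t)=e^{-tA}v-\int_t^\infty e^{(\tau-t)A}Pg(\tau)\,d\tau$. Hence
\begin{equation}\label{lead}
y(t)=e^{-tA}v+O(e^{-\alpha't}).
\end{equation}

The finite signed measure $\omega=\langle ah,\mathsf P(\cdot)v\rangle$ has compact support and is carried by $(-\infty,\alpha')$. By (\ref{lin}) and (\ref{lead}), $\int e^{-xt}d\omega(x)=O(e^{-\alpha't})$. So the function
\[
s\mapsto\int_0^\infty e^{st}\int e^{-xt}\,d\omega(x)\,dt
\]
is holomorphic for $\mathrm{Re}\,s<\alpha'$. For $\mathrm{Re}\,s<0$ it equals $\int(x-s)^{-1}d\omega(x)$. Thus the Stieltjes transform of $\omega$ extends holomorphically across $(-\infty,\alpha')$, and the Stieltjes inversion formula gives $\omega=0$. In particular, $\langle ah,A^kv\rangle=0$ for all $k$. By Lemma 5, $v=0$, and (\ref{lead}) proves the claim.

By iteration, $y$ decays faster than every exponential. But (\ref{lin}) also gives $\|\dot y\|_2\le C\|y\|_2$, and hence $\|y(t)\|_2\ge e^{-Ct}\|y(0)\|_2$. So $y(0)=0$. $\Box$

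\subsubsection{Infinite temperature}

The energy excluded from Theorem 4 is a true exception.

\textbf{Theorem 5}
\emph{Suppose that the distribution of $h$ has no atoms. Then there is a continuum of admissible initial pdfs, all functions of $h$ with $E=0$, for which $\beta(t)=0$ for all $t\ge0$.}

\textbf{Proof}

Let $G$ be the distribution function of $h$. For $0\le c\le1/2$, the set $\Omega_c=\{c<G(h)<c+1/2\}$ has measure $1/2$. The integral of $h$ over $\Omega_c$ is continuous in $c$, negative at $c=0$ and positive at $c=1/2$. Choose $c$ for which it vanishes.

Let $\chi=1$ on $\Omega_c$ and $\chi=-1$ elsewhere. Then $\chi$ is orthogonal to $1$ and $h$. For $|x|<1$,
\[
\log(1+x\chi)=\tfrac12\log(1-x^2)+\chi\,\mathrm{artanh}\,x .
\]
So $p=1+x(t)\chi$ solves (\ref{energy}) with $\beta=0$ whenever $\dot x=-\mathrm{artanh}\,x$. The value $x(0)\in(-1,1)$ is arbitrary. $\Box$

\section{Conclusion}

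The MaxEnt state forgets everything except the conserved quantities, but the record of the approach to it does not. Under the mass constraint, each further exponential in the entropy record reveals one more moment of the label. Together these moments fix an admissible pdf up to rearrangement. The information is expensive: within $\mathcal P_K$, an $L^1$ accuracy of order $1/n$ requires in the worst case of order $n$ correct digits of the entropy, and that many digits suffice. Under the energy constraint, at finite limit temperature, the temperature record determines an admissible pdf that depends only on the energy.

Three questions are not settled here. The first is uniqueness for unbounded pdfs, where the expansion (\ref{tri}) is not available. The second concerns the orders in $\mathcal E\setminus\{2\}$. Such orders exist: in (\ref{v}) one finds $[\eta^4]v^2=\sigma(7\sigma-1)/2$, which vanishes for $q=13/6$. The third is whether the entropy can replace the temperature in Theorem 4.

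\appendix
\textbf{Proof of Lemma 4}

We write the coefficients as contour integrals in the variable $w=-\log p$. Their size is governed by $\mathrm{Re}\,w\to+\infty$, that is, by $p\to0$. All constants are uniform, and $|\zeta|$ is smaller than a uniform constant that we decrease finitely many times.

\emph{1. Lagrange inversion.}
The map $(\zeta,\eta)\mapsto(\zeta,W)$ is tangent to the identity at the origin. So it has an inverse $(\zeta,w)\mapsto(\zeta,Z(\zeta,w))$ in a uniform bidisc $|\zeta|,|w|<3\delta$, and $Z=w+O(|\zeta|^2+|w|^2)$. We take $\delta<1/4$ small, and then $|\zeta|$ small, so that $|Z-w|\le|w|/2$ for $\delta/2\le|w|\le2\delta$. The image of the circle $|w|=\delta$ then winds once around $0$. Substituting $\eta=Z$ in Cauchy's formula for $[\eta^{k-1}]\partial_\eta(U^j)$ gives
\begin{equation}\label{lag}
[\eta^k]U^j=\frac{j}{2\pi ik}\oint_{|w|=\delta}(w+\lambda(\zeta))^{j-1}Z(\zeta,w)^{-k}\,dw .
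\end{equation}
Differentiating $Z(\zeta,W(\zeta,\eta))=\eta$ and using (\ref{W}), we find
\begin{equation}\label{pde}
\zeta Z_\zeta+e^w(w+\lambda(\zeta))Z_w=Z .
\end{equation}

\emph{2. Continuation of $Z$.}
Let $\Sigma=\{\mathrm{Re}\,w>-2,\ |\mathrm{Im}\,w|<4,\ |w|>\delta/2\}$. For $w\in\Sigma$ choose $w_\circ=\alpha w$ with $0<\alpha\le1$ and $\delta/2<|w_\circ|<2\delta$. On the segment $[w_\circ,w]$ solve the characteristic equation
\[
\xi'(\omega)=\frac{\xi\,e^{-\omega}}{\omega+\lambda(\xi)},\qquad \xi(w)=\zeta .
\]
The integral of $|e^{-\omega}/\omega|$ over this segment is bounded uniformly in $w$. So for small $\zeta$ the solution exists on the whole segment, with $|\xi|\le C|\zeta|$ and $|\lambda(\xi)|\le\delta/4$. Put
\[
Z(\zeta,w)=Z(\xi(w_\circ),w_\circ)\exp\int_{w_\circ}^w\frac{e^{-\omega}\,d\omega}{\omega+\lambda(\xi(\omega))}.
\]
By (\ref{pde}), this does not depend on $\alpha$ and agrees with the original $Z$ for $|w|<2\delta$. It is holomorphic, since $\alpha$ can be taken locally constant. The formula shows that $c\le|Z|\le C$ on $\Sigma$, so $Z_\zeta=O(1)$ by Cauchy's estimate. Equation (\ref{pde}) persists by the identity theorem. With $Z_0=Z(0,\cdot)$ we obtain, uniformly on $\Sigma$,
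\begin{equation}\label{logder}
Z=Z_0+O(\zeta),\qquad \frac{Z_w}{Z}=\frac{e^{-w}}{w}\,(1+O(\zeta)).
\end{equation}

Hence $Z$ has a holomorphic limit $R(\zeta)$ as $\mathrm{Re}\,w\to+\infty$, and $c\le|R|\le C$. The number $R_0=R(0)$ is positive, because $Z_0>0$ on the positive axis. Define
\[
\psi(\zeta)=R_0/R(\zeta).
\]
Then $\psi(0)=1$, and $|\psi-1|\le1/2$ in a uniform disc.

Let $g(x)=\int_x^\infty e^{-y}y^{-1}dy$. The function $e^xg(x)$ is decreasing, and $g\le-g'$. We integrate (\ref{logder}) along horizontal rays and use $\mathrm{Re}\,(y\pm i\pi)^{-1}\ge c/y$ for $y\ge1$. For $x=\mathrm{Re}\,w\ge1$ and small $\zeta$ this gives
\begin{equation}\label{rays}
\bigl|\log|Z/R|\bigr|\le Cg(x)\ \text{ in }\Sigma,\qquad
\log|Z/R|\ge c\,g(x)\ \text{ for }w=x\pm i\pi .
\end{equation}

\emph{3. The contour.}
Consider the broken line
\[
-1\ \to\ -1+i\pi/2\ \to\ i\pi/2\ \to\ i\pi\ \to\ +\infty+i\pi ,
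\]
and let $\mathcal C$ be its union with its complex conjugate. Write $w=x+iy$. Since $Z_0'/Z_0=e^{-w}/w$, the derivatives of $\log|Z_0|$ in $x$ and in $y$ have the signs of $x\cos y-y\sin y$ and of $x\sin y+y\cos y$, respectively. Along the four pieces the relevant expressions are
\[
y\cos y-\sin y,\qquad -\pi/2,\qquad y\cos y,\qquad -x .
\]
Each is negative in the interior of its piece. So $|Z_0|$ decreases strictly along the line to its limit $R_0$. By symmetry, $|Z_0|>R_0$ on all of $\mathcal C$. By compactness and (\ref{logder}), for small $\zeta$,
\begin{equation}\label{compact}
|Z/R|\ge1+c\qquad\text{on }\mathcal C\cap\{x\le1\}.
\end{equation}

\emph{4. Upper bound.}
For $k\ge2$ define $x_k>1$ by $kg(x_k)=g(1)$. Since $e^xg(x)$ decreases, $x_k\le1+\log k$, and $kg(x)\ge g(1)e^{x_k-x}$ for $1\le x\le x_k$. The function $Z$ has no zeros in $\Sigma$. So we may deform the circle in (\ref{lag}) into $\mathcal C\cap\{x\le x_k\}$, closed by a vertical segment.

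The integral of $|Z/R|^{-k}$ over this contour is bounded independently of $k$. On the part $x\le1$ this follows from (\ref{compact}). On the vertical segment the integrand is at most $e^{Cg(1)}$, by (\ref{rays}). Each of the two remaining parts contributes at most
\[
\int_1^{x_k}e^{-ckg(x)}dx\le\int_0^\infty\exp\bigl(-c\,g(1)e^{y}\bigr)\,dy<\infty .
\]
Also $|w+\lambda|\le C\log k$ on the contour. Therefore
\begin{equation}\label{upper}
\bigl|[\eta^k]U^j\bigr|\le C\,\frac{\log k}{k}\,R_0^{-k}\,|\psi(\zeta)|^k,\qquad j=1,2 .
\end{equation}

\emph{5. Lower bound for $B_k$.}
Take $\zeta=0$ and $j=1$ in (\ref{lag}), so that $kw_kR_0^k=\frac1{2\pi i}\oint(Z_0/R_0)^{-k}dw$. Move the vertical segment to $+\infty$. Its contribution tends to $1$, and the integrands on the two rays are complex conjugates. By (\ref{compact}),
\[
kw_kR_0^k=1-\frac1\pi\int_1^\infty\mathrm{Im}\,e^{-kL(x)}\,dx+O\bigl((1+c)^{-k}\bigr),\qquad
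L(x)=\int_x^\infty\frac{e^{-y}\,dy}{y+i\pi}.
\]
Here $\mathrm{Re}\,L\ge cg$ and $|\mathrm{Im}\,L|\le\pi g/x\le-\pi g'/x$. Split the integral at any point $x_0>1$. Then
\[
\frac1\pi\int_1^\infty\bigl|\mathrm{Im}\,e^{-kL}\bigr|\,dx
\le\int_1^\infty\frac{-kg'}{x}\,e^{-ckg}\,dx
\le\frac1c\Bigl(e^{-ckg(x_0)}+\frac1{x_0}\Bigr).
\]
Letting $k\to\infty$ and then $x_0\to\infty$ shows that $kw_kR_0^k\to1$. All $w_k$ are positive, so $w_k\ge cR_0^{-k}/k$ for every $k\ge1$. Consequently
\[
B_k=\sum_{n=1}^{k-1}w_nw_{k-n}\ge c^2R_0^{-k}\,\frac2k\sum_{n=1}^{k-1}\frac1n\ge 2c^2R_0^{-k}\,\frac{\log k}{k}.
\]
Together with (\ref{upper}) this proves the lemma. $\Box$

\end{document}
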